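\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{A Short Proof of the Robustness Bound for\\ Classification-by-Components Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification-by-Components (CBC) networks classify an input by the presence and the absence of learned patterns. Saralajew, Rana, Villmann, and Shaker proved a closed-form lower bound on the adversarial robustness of these networks. Their proof constructs a function that bounds the probability gap for every perturbation size and then analyzes its monotonicity and its roots. In this work, we prove the same bound, for every norm and for component-wise temperatures, in a few lines and without a lemma. We observe that the number under the logarithm in the bound is a factor by which all detection probabilities may change without affecting the decision. Since this observation does not depend on the kernel, it also gives the known extensions to Gaussian kernels and to the tangent distance, both with larger radii. For the tangent distance, the certified radius doubles, and the resulting constant is optimal.
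\end{abstract}

\section{Motivation and Context}

The robustness of a classifier can be assessed from two sides: (1) an attack exhibits a perturbation that changes the prediction, and (2) a certificate gives a radius within which no such perturbation exists. For nearest prototype classifiers, a certificate is given by the hypothesis margin \citep{Crammer2002,Saralajew2020}. It is cheap to compute, it can serve as a training objective, and its validity follows directly from the triangle inequality.

Classification-by-Components (CBC; \citealp{Saralajew2019}) replaces the nearest prototype rule with a weighted vote of components. These are shared between the classes, and a component can support a class by being present (positive reasoning) or by being absent (negative reasoning). \citet{Saralajew2025} redesigned this model, related it to Radial Basis Function (RBF) networks, and derived a certificate for it. This certificate is their main theorem. It is as easy to evaluate as the hypothesis margin, but its derivation takes several pages. Does negative reasoning really make the proof that much harder?

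We show that it does not. Our contributions are the following:
\begin{enumerate}
\item We prove Theorem~1 of \citet{Saralajew2025}, with its assumptions and its constant unchanged, from one sign check on a parabola and one application of the triangle inequality.
\item We obtain stronger forms of their Theorems~2 and~3 from the same argument. In particular, the factor $\frac12$ in their bound for the tangent distance can be removed.
\end{enumerate}
Section~\ref{sec:review} reviews earlier certificates and says what we take from them. Section~\ref{sec:cbc} defines the model and states the theorems, and Section~\ref{sec:experiments} applies them to published measurements. We close with a discussion and an outlook. The complete proof of the main theorem is in Appendix~\ref{app:main}.

\section{Review of Robustness Certificates}\label{sec:review}

\paragraph{Certificates for prototype and kernel classifiers.}
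\citet{Crammer2002} analyzed learning vector quantization through the hypothesis margin, which is half the difference between the distances to the closest incorrect and the closest correct prototype. \citet{Saralajew2020} showed that it certifies robustness for arbitrary seminorms and treated the tangent distance, and \citet{Voracek2022} extended the bound to semi-metrics. These results concern the nearest prototype rule. For weighted sums of Gaussian kernels, \citet{Hein2017} derived a different certificate from local bounds on the gradient.

\paragraph{Certificates from multiplicative stability.}
If nonnegative class scores change by at most a factor $t$, then a score that exceeds $t^2$ times every other score remains the largest. \citet[Proposition~1]{Lecuyer2019} used this principle, with an additional additive error, to derive robustness from differential privacy. Our proof is an argument of the same type, applied to scores with signed weights and a bias.

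\paragraph{The existing proof for CBC.}
The only earlier proof of the CBC bound that we know is that of \citet[Appendices~B.1 and~B.2]{Saralajew2025}. With the coefficients $A$, $B$, and $C$ of Theorem~\ref{thm:main} below, it proceeds as follows:
\begin{enumerate}
\item For a common temperature $\sigma$, the perturbed probability gap is bounded from below by $f(z)=Ae^{z}+B+Ce^{-z}$, where $z=\norm{\eps}/\sigma$.
\item The function $f$ is shown to be decreasing.
\item The equation $f(z)=0$ is turned into a quadratic equation and solved, and an estimate of the discriminant selects the admissible root.
\item This root is shown to exceed $1$ by proving an auxiliary inequality, completing a square, and factoring a difference of squares.
\item The preceding steps form a lemma, whose estimates are then repeated for component-wise temperatures.
\end{enumerate}
We keep the idea of Step~1, which is due to these authors: group the terms by sign and control each detection probability with the triangle inequality. The change is that we do not estimate the gap as a function of the perturbation size. We fix one tolerance in advance and compare each detection probability with it. Then no function has to be analyzed and no equation has to be solved (Steps~2 and~3), and different temperatures need no separate treatment (Step~5). Step~4 is replaced by the fact that a downward parabola is positive only between its roots.

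\section{Robustness of Classification-by-Components Networks}\label{sec:cbc}

\paragraph{Review of the model.}
We use the shallow CBC of \citet{Saralajew2025}. Let $\norm{\cdot}$ be any norm on $\mathbb{R}^n$. The model has components $\w_1,\dots,\w_K\in\mathbb{R}^n$ with temperatures $\sigma_1,\dots,\sigma_K>0$, and we write $\sigma_{\min}=\min_k\sigma_k$. The vector $\dd(\x)$ collects the detection probabilities
\begin{equation}\label{eq:kernel}
d_k(\x)=\exp\left(-\frac{\rho_k(\x)}{\sigma_k}\right),\qquad\text{where }\rho_k(\x)=\norm{\x-\w_k}.
\end{equation}
Each of the finitely many classes $c$ has a requiredness vector $\rr_c\in[0,1]^K$ and a probability vector $\bb_c\in[0,1]^K$ of component priors. With $\circ$ denoting the entrywise product, the weights for positive and negative reasoning are the nonnegative vectors
\[
\uu_c=\rr_c\circ\bb_c\qquad\text{and}\qquad\vv_c=(\one-\rr_c)\circ\bb_c,
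\]
and the output probability of class $c$ is
\begin{equation}\label{eq:output}
p_c(\x)=\uu_c^{\T}\dd(\x)+\vv_c^{\T}\left(\one-\dd(\x)\right).
\end{equation}

\paragraph{The robustness bound.}
A sample $\x$ with label $y$ is \emph{correctly classified} if the probability gap $p_y(\x)-p_{c'}(\x)$ is positive for every $c'\neq y$. Its \emph{robustness}, denoted by $\norm{\eps^*}$, is the supremum of all radii $R$ such that $\x+\eps$ is correctly classified as $y$ whenever $\norm{\eps}<R$.

\begin{thm}[\citealp{Saralajew2025}, Theorem~1]\label{thm:main}
Let $\x$ be correctly classified with label $y$. For $c'\neq y$, let
\begin{equation}\label{eq:abc}
A_{c'}=-(\vv_y+\uu_{c'})^{\T}\dd(\x),\qquad
B_{c'}=\one^{\T}(\vv_y-\vv_{c'}),\qquad
C_{c'}=(\uu_y+\vv_{c'})^{\T}\dd(\x),
\end{equation}
assume that $A_{c'}\neq0$, and put
\begin{equation}\label{eq:t}
t_{c'}=-\frac{B_{c'}+\sqrt{B_{c'}^2-4A_{c'}C_{c'}}}{2A_{c'}}.
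\end{equation}
Then, with $\kappa=\sigma_{\min}$,
\begin{equation}\label{eq:bound}
\norm{\eps^*}\geq\delta:=\kappa\min_{c'\neq y}\ln t_{c'}>0.
\end{equation}
\end{thm}

\noindent The proofs of all three theorems are given in Appendix~\ref{app:proofs}. They rest on reading $t_{c'}$ as a tolerance: class $y$ stays ahead of $c'$ as long as every detection probability changes by a factor strictly between $1/t_{c'}$ and $t_{c'}$. The kernel only determines how far the input can move within this tolerance. For the Gaussian kernel, we obtain the following.

\begin{thm}\label{thm:gauss}
In the setting of Theorem~\ref{thm:main}, replace the detection probabilities by $d_k(\x)=\exp(-\rho_k(\x)^2/\sigma_k)$. Let $L=\min_{c'\neq y}\ln t_{c'}$ and $\beta=\max_k\rho_k(\x)$. Then
\begin{equation}\label{eq:gauss}
\norm{\eps^*}\geq\min_k\left(\sqrt{\rho_k(\x)^2+\sigma_kL}-\rho_k(\x)\right)
>-\frac{\beta}{3}+\sqrt{\frac{\beta^2}{9}+\frac{\sigma_{\min}L}{3}}>0.
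\end{equation}
\end{thm}

\noindent The smaller of the two radii in \eqref{eq:gauss} is the one in Theorem~2 of \citet{Saralajew2025}.

\paragraph{The bound for the tangent distance.}
A component can also be an affine subspace $S_k\subseteq\mathbb{R}^n$ instead of a point. It is then compared with the input by the tangent distance
\begin{equation}\label{eq:td}
\rho_k(\x)=\min_{\mathbf{s}\in S_k}\norm{\x-\mathbf{s}},
\end{equation}
where the norm is Euclidean.

\begin{thm}\label{thm:td}
Theorems~\ref{thm:main} and~\ref{thm:gauss} hold unchanged for the tangent distance \eqref{eq:td}. In particular, for the non-squared tangent distance, \eqref{eq:bound} holds with $\kappa=\sigma_{\min}$.
\end{thm}

\noindent Theorem~3 of \citet{Saralajew2025} has $\kappa=\frac12\sigma_{\min}$, and their Appendix~B.4 likewise halves the radius for the squared tangent distance. In Appendix~\ref{app:further}, we show that $\kappa=\sigma_{\min}$ is optimal. There we also treat $A_{c'}=0$, misclassified samples, and several reasoning concepts per class.

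\section{Consequences for the Published Experiments}\label{sec:experiments}

We ran no experiments, but the effect of Theorem~\ref{thm:td} can be read from existing ones. Every sample that the earlier tangent distance bounds certify at radius $0.5$ is now certified at radius $1$, for the same trained model. \citet[Appendix~D.2]{Saralajew2025} report certified accuracies on MNIST at both radii. Provided that these were computed from the bounds as stated there, we obtain Table~\ref{tab:td}. Three of the four models gain more than 30 percentage points, although the certified values remain well below the empirical ones.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Model & Distance & Certified (published) & Certified (Theorem~\ref{thm:td}) & Empirical (published)\\
\midrule
CBC TD & non-squared & $2.3$ & $\geq54.0$ & $78.8$\\
CBC TD & squared & $0.0$ & $\geq0.0$ & $84.5$\\
Robust CBC TD & non-squared & $29.3$ & $\geq61.0$ & $73.7$\\
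Robust CBC TD & squared & $1.6$ & $\geq40.7$ & $70.8$\\
\bottomrule
\end{tabular}
\caption{Mean robust accuracy in percent at radius $1$ for the Tangent Distance (TD) CBC models of \citet{Saralajew2025} with component-wise temperatures. The column for Theorem~\ref{thm:td} contains their certified values at radius $0.5$.}\label{tab:td}
\end{table}

\section{Discussion and Limitations}

The formula in Theorem~\ref{thm:main} and the estimate behind it belong to \citet{Saralajew2025}. What we add is the shorter argument and the larger radii in Theorems~\ref{thm:gauss} and~\ref{thm:td}. For the tangent distance, the gain comes from the standard fact that the distance to a set is $1$-Lipschitz. The earlier proof bounds the movement of the input and of its projection onto the subspace separately, and thereby counts the perturbation twice.

The optimality of $\kappa$ is a worst-case statement. The proof allows all detection probabilities to move in their least favorable direction at once, which a single perturbation usually cannot achieve. Moreover, with a feature extractor, the bounds apply in the latent space. Transferring them to the input space requires further information, such as a Lipschitz bound for the extractor \citep[e.\,g.,][]{Khan2026}.

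\section{Conclusion and Outlook}

The CBC certificate has a proof about as short as that of the hypothesis margin bound. The reasoning weights and the detections at the sample determine a tolerance, and the triangle inequality converts it into a radius. The same argument covers Gaussian kernels and affine components. It remains to be tested whether training with the radii of Theorems~\ref{thm:gauss} and~\ref{thm:td} improves the models, and whether the relative positions of the components can be used to tighten the certificate at a comparable cost.

\appendix

\section{Derivation of the Robustness Bounds}\label{app:proofs}

We first prove Theorem~\ref{thm:main} directly from the definitions. For each of the other two theorems, only one inequality of this proof has to be checked again.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We recall the claim, with the notation of \eqref{eq:abc} and \eqref{eq:t}.

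\begin{thm*}
If $\x$ is correctly classified with label $y$ and $A_{c'}\neq0$ for all $c'\neq y$, then $\norm{\eps^*}\geq\delta=\sigma_{\min}\min_{c'\neq y}\ln t_{c'}>0$.
\end{thm*}

\begin{proof}
Fix $c'\neq y$ and omit this index from $A$, $B$, $C$, and $t$. By \eqref{eq:output}, the probability gap at any point $\x'$ is
\begin{equation}\label{eq:gap}
p_y(\x')-p_{c'}(\x')=-(\vv_y+\uu_{c'})^{\T}\dd(\x')+B+(\uu_y+\vv_{c'})^{\T}\dd(\x').
\end{equation}
As $A<0$, the parabola $As^2+Bs+C$ opens downward, and $t$ is its larger root. Its value at $s=1$ is the gap at $\x$, which is positive. Hence $t>1$, and since $c'$ is arbitrary, $\delta>0$.

If $\norm{\eps}<\delta$, the triangle inequality gives $|\rho_k(\x+\eps)-\rho_k(\x)|\leq\norm{\eps}<\sigma_k\ln t$, so that
\begin{equation}\label{eq:tolerance}
d_k(\x)/t<d_k(\x+\eps)<t\,d_k(\x)\qquad\text{for all }k.
\end{equation}
Both weight vectors in \eqref{eq:gap} are nonnegative, and the first is nonzero because $A\neq0$. Therefore,
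\[
p_y(\x+\eps)-p_{c'}(\x+\eps)>At+B+C/t=0.\qedhere
\]
\end{proof}

Apart from the positivity of the $d_k$, the form of the kernel was used only to obtain \eqref{eq:tolerance}. Thus, for any positive detection probabilities, we have $t>1$, and \eqref{eq:tolerance} implies a positive gap at $\x+\eps$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
By the preceding remark, $L>0$. Write $\rho_k=\rho_k(\x)$, and let $R$ and $R_0$ be the first and the second radius in \eqref{eq:gauss}. A number $r\geq0$ satisfies $r<R$ if and only if $r(2\rho_k+r)<\sigma_kL$ for all $k$. Hence, if $r=\norm{\eps}<R$, then $|\rho_k(\x+\eps)-\rho_k|\leq r$ yields
\[
\left|\rho_k(\x+\eps)^2-\rho_k^2\right|\leq r(2\rho_k+r)<\sigma_kL.
\]
This implies \eqref{eq:tolerance} for every $c'\neq y$, so $\norm{\eps^*}\geq R$. Finally, $R_0$ is positive and satisfies $R_0(2\beta+3R_0)=\sigma_{\min}L$. Thus $R_0(2\rho_k+R_0)<\sigma_kL$ for all $k$, which means $R_0<R$.
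\end{proof}

\subsection{Proof of Theorem~\ref{thm:td}}

\begin{proof}
The two proofs above use only that $\rho_k\geq0$ and $|\rho_k(\x')-\rho_k(\x)|\leq\norm{\x'-\x}$. For the tangent distance, let $\mathbf{s}\in S_k$ be closest to $\x$. Then
\[
\rho_k(\x')\leq\norm{\x'-\mathbf{s}}\leq\norm{\x'-\x}+\rho_k(\x),
\]
and the same holds with $\x$ and $\x'$ exchanged.
\end{proof}

\section{Further Theoretical Results}\label{app:further}

None of the following is needed for the proofs above. The last three paragraphs recover the supplements to Theorem~\ref{thm:main} that are discussed by \citet{Saralajew2025}.

\paragraph{Can $\kappa$ be increased?}
Not in general. In the Euclidean plane, take the components $\w_1=(0,0)$ and $\w_2=(2,0)$ or, for the tangent distance, the vertical lines through them. Use a common temperature $\sigma$ and two classes with $\rr_1=\rr_2=\one$, $\bb_1=(1,0)$, and $\bb_2=(0,1)$. For $\x=(0,0)$ and $y=1$, we have $A=-e^{-2/\sigma}$, $B=0$, and $C=1$. Hence $t=e^{1/\sigma}$ and $\delta=1$. The classes tie at the point $(1,0)$, so $\norm{\eps^*}=\delta$.

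\paragraph{The case $A=0$.}
Here $\vv_y=\uu_{c'}=\mathbf{0}$, so $B=-1$, and correct classification gives $C>1$. Put $t=C$. Then \eqref{eq:gap} and \eqref{eq:tolerance} give $p_y(\x+\eps)-p_{c'}(\x+\eps)>-1+C/t=0$. With this value of $t$, all three theorems hold without the assumption $A\neq0$.

\paragraph{The bound is negative for misclassified samples.}
Let $\x$ be arbitrary and $A\neq0$. If $C>0$, the parabola is positive at $0$, so $t>0$. If $C=0$, then $\uu_y=\vv_{c'}=\mathbf{0}$, so $B=1$ and $t=-1/A>0$. Subtracting $At+B+C/t=0$ from the gap $A+B+C$ gives
\[
p_y(\x)-p_{c'}(\x)=(t-1)\left(C/t-A\right).
\]
The second factor is positive, so $\ln t$ has the sign of the gap. In particular, $\delta<0$ whenever another class has a higher output probability than $y$.

\paragraph{Several reasoning concepts per class.}
Let $p_c=\max_ip_{c,i}$, where each $p_{c,i}$ has the form \eqref{eq:output}, and let $t_{i,c',j}$ be the tolerance computed for the pair $p_{y,i}$ and $p_{c',j}$. If $\x$ is correctly classified, then for each $c'\neq y$ and each $j$, some $i$ has a positive gap at $\x$, so $\max_it_{i,c',j}>1$. The proof in Appendix~\ref{app:main}, applied to a maximizing $i$, keeps $p_y\geq p_{y,i}$ ahead of $p_{c',j}$. Thus all three theorems hold with $t_{c'}=\min_j\max_it_{i,c',j}$.

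\end{document}
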